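\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,booktabs,amsmath,amssymb,amsthm,natbib,tikz}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fu}{f^{\mathrm{u}}}

\title{\textbf{\Large How Far Ancestor Shortcuts Can Go:\\ Two-Sided Lower Bounds for Unsplittable Flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ge, Xie, Li, and Li explained Rybin's counterexample to Goemans' conjecture by adding ancestor shortcuts to an arborescence, and obtained many further counterexamples in the same way. Their analysis fixes the load allowance at the largest demand $D$. In this paper, we ask how large a deviation such networks can force when arc loads are bounded both above and below. In Rybin's network, removing one shortcut leaves shortcuts that do not cross. We prove that, over all networks with this property, the optimal deviation for cost-preserving rounding is exactly $5D/4$. The extremal networks are planar, which raises the planar lower bound from $9D/8$ to $5D/4$. The same construction shows that the factor $2$ in the interval-discrepancy theorem of Traub, Vargas Koch, and Zenklusen, from which the planar upper bound $2D$ is derived, is best possible. Finally, when more shortcuts cross, costs become unnecessary. On networks that embed in the torus, every unsplittable flow deviates by nearly $5D/4$ on some arc. This improves the bound $9D/8$ of B\'erczi, Liu, Reis, and Tarnawski for the cost-free Morell--Skutella conjecture. All three lower bounds use only the demands $D-1$ and $D$.
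\end{abstract}

\section{Introduction}

A routing plan for goods leaving one depot is easiest to compute when each order may be spread over several paths. If every order must travel in one piece, the plan has to be rounded. The planner then wants the load on each link to stay near its planned value and the total cost not to rise. The single-source unsplittable flow problem asks how well this can be done.

Let $D$ be the largest demand. \citet{DGG} proved that some rounding raises no arc load by more than $D$, and Goemans conjectured that such a rounding can also preserve cost. \citet{MS} proposed two-sided versions for acyclic networks, one with costs and one without, in which no load may rise or fall by more than $D$. For planar networks, \citet{TVZ} proved the version without costs, and proved the version with costs with $2D$ in place of $D$.

All three conjectures were refuted in 2026. \citet{Rybin} announced a planar counterexample to Goemans' conjecture, and \citet{BLRT} gave a counterexample to the cost-free two-sided conjecture. \citet{GXLL} then traced Rybin's example to a general construction, which starts from an arborescence and gives each terminal one shortcut from an ancestor. They characterized the counterexamples on Rybin's topology and reported counterexamples on $2{,}535$ networks of this kind.

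These results show where the allowance $D$ fails, but they leave open how badly it can fail. Tuning Rybin's parameters forces a deviation approaching $9D/8$, and the excess over $D$ vanishes as the demands become equal. Can larger networks of the same kind force more? Must their demands differ substantially? Are costs needed at all?

We begin with the feature that makes Rybin's network simple. Each shortcut bypasses a segment of the arborescence, and once one shortcut is removed, the remaining segments are nested. We keep the single crossing shortcut and lengthen the nested family. The crossing shortcut confines all partial sums of the other rounding errors to an interval shorter than $2D$. Large upward and downward steps must then alternate, which gives a cardinality inequality that the fractional flow violates. The resulting planar networks force a deviation of $5D/4-3/2$ (Theorem~\ref{thm:ladder}). A matching rounding theorem shows that one crossing shortcut can never force more than $5D/4$ (Theorem~\ref{thm:upper}).

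The alternation argument also limits the known approach to planar networks. \citet{TVZ} obtain their bound by controlling the error on every interval of a suitably ordered path decomposition. We show that their constant $2$ is optimal for that problem (Theorem~\ref{thm:interval}).

Finally, we let many shortcuts cross and remove the costs. By making each demand inversely proportional to the length of its segment, we arrange that certain sums of arc loads count the terminals that use the arborescence. This count is an integer, while the load bounds confine it to an interval containing no integer. Every unsplittable flow must therefore deviate by more than $5D/4-2$ (Theorem~\ref{thm:spiral}).

Section~\ref{sec:model} sets up the problem and reviews earlier results. Section~\ref{sec:ladder} constructs the planar networks, and Section~\ref{sec:upper} proves the matching upper bound. Section~\ref{sec:interval} treats interval discrepancy, Section~\ref{sec:spiral} gives the cost-free construction, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

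\section{Problem setting and earlier results}\label{sec:model}

We are given an acyclic digraph with a source $s$ and terminals $t_i$ with demands $d_i>0$, and we write $D=\max_i d_i$. A \emph{fractional flow} $f$ distributes each demand $d_i$ over the $s$--$t_i$ paths. An \emph{unsplittable flow} $\fu$ puts each demand on one path. Their loads on an arc $a$ are $x_a$ and $x^{\mathrm u}_a$, and we call $x_a^{\mathrm u}-x_a$ the \emph{deviation} on $a$. For unit arc costs $l_a\geq0$, the cost of $f$ is $c(f)=\sum_a l_ax_a$, and $c(\fu)$ is defined likewise.

\begin{definition}[$(\mu,\lambda)$-admissibility]
Let $\mu,\lambda\geq0$. An unsplittable flow is \emph{$(\mu,\lambda)$-admissible} relative to $f$ if
\begin{equation}
-\mu D\leq x_a^{\mathrm u}-x_a\leq\lambda D\quad\text{for every arc }a.
\end{equation}
\end{definition}

\subsection{Ancestor-shortcut networks}

All our networks come from the construction of \citet{GXLL}.

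\begin{definition}[Ancestor-shortcut network]
Take an arborescence rooted at $s$ whose leaves are the terminals. For each terminal $t_i$, add one \emph{shortcut} arc $(w_i,t_i)$, where $w_i$ is a proper ancestor of the parent of $t_i$. The result is an \emph{ancestor-shortcut network}. Its \emph{backbone} is the set of arcs that do not enter a terminal. The \emph{segment} $I_i$ is the set of backbone arcs on the path from $w_i$ to the parent of $t_i$.
\end{definition}

Such a network is acyclic, and it is determined by its backbone and segments. Since terminals are sinks, each $t_i$ has exactly two paths from $s$: the arborescence path $z_i$ and the shortcut path $r_i$. A fractional flow is therefore a vector of \emph{shares} $\alpha_i\in[0,1]$, where $\alpha_id_i$ is the flow on $z_i$. An unsplittable flow is a binary \emph{selection} $y$, where $y_i=1$ means that $t_i$ uses $z_i$. Write
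\begin{equation}\label{eq:u}
u_i=d_i(y_i-\alpha_i).
\end{equation}
The deviation is $u_i$ on the arborescence arc entering $t_i$ and $-u_i$ on its shortcut. On a backbone arc $a$, it is
\begin{equation}\label{eq:deviation}
x_a^{\mathrm u}-x_a=\sum_{i:\,a\in I_i}u_i.
\end{equation}
If $K_i$ is the cost of sending $d_i$ along $r_i$ minus the cost of sending it along $z_i$, then
\begin{equation}\label{eq:cost}
c(\fu)-c(f)=\sum_iK_i(\alpha_i-y_i).
\end{equation}

\begin{definition}[Almost laminar network]
Two segments \emph{cross} if they share an arc and neither contains the other. An ancestor-shortcut network is \emph{almost laminar} if it has a terminal, called \emph{exceptional}, such that no two segments of the other terminals cross.
\end{definition}

\subsection{The Morell--Skutella conjectures}

The cost-free conjecture of \citet{MS} asserts that a $(1,1)$-admissible flow always exists. The cost version also requires $c(\fu)\leq c(f)$. Goemans' conjecture is the cost version without the lower bounds.

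\subsubsection{Positive results}

The cost version holds when, of any two demands, one divides the other \citep{MS}. For arbitrary demands and $k$ terminals, \citet{KS} obtain cost preservation with $\mu=\lambda=O(\log k)$. On planar networks, there is always a $(1,1)$-admissible flow, and there is always a $(2,2)$-admissible flow of cost at most $c(f)$ \citep[Theorems~1.7 and~1.8]{TVZ}. \citet{STVZ} showed that the second statement follows from the first by a general reduction that doubles the allowance.

\subsubsection{Known counterexamples}

Rybin's network has three backbone arcs $b_1,b_2,b_3$ and the segments
\[
I_1=\{b_1,b_2\},\qquad I_2=\{b_1,b_2,b_3\},\qquad I_3=\{b_2,b_3\}.
\]
It is planar, and it is almost laminar with exceptional terminal $t_1$. With demands $(4,3,4)$ and shares $(1/4,1/2,1/4)$, selecting two or more terminals raises some load by at least $9D/8$. Now increase the shares slightly and take $K_1=K_2=K_3>0$. By \eqref{eq:cost}, cost preservation requires two selected terminals, so it needs an allowance arbitrarily close to $9/8$.

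Without costs, \citet[Theorem~17]{BLRT} construct instances on which the necessary two-sided allowance also tends to $9/8$. These are the largest published lower bounds we know for the planar cost version and for the cost-free version, respectively. Counterexamples that rely on both costs and nonplanarity do not bear on either problem.

\section{From Rybin's network to a planar ladder}\label{sec:ladder}

In this section, we replace the nested pair $I_3\subset I_2$ by a long nested family. We first specify the instance (Section~\ref{sec:ladder-def}) and then derive the inequality that separates its shares from the admissible selections (Section~\ref{sec:alternation}).

\subsection{The ladder network}\label{sec:ladder-def}

Fix an integer $D\geq3$, and put $m=(D-1)^2$ and $n=2m+1$. The backbone is a directed path from $s$ with the arcs
\[
a_1,a_2,\ldots,a_n,\;b_n,\ldots,b_2,b_1,
\]
in this order. The terminals $t_0,t_1,\ldots,t_n$ have the segments
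\begin{equation}
I_0=\{a_1,\ldots,a_n\},\qquad
I_j=\{a_j,\ldots,a_n,b_n,\ldots,b_j\}\quad(j=1,\ldots,n).
\end{equation}
Since $I_1\supset\cdots\supset I_n$, the network is almost laminar. It is also planar: draw the backbone on a line, with $t_1,\ldots,t_n$ above it and $t_0$ below it (Figure~\ref{fig:ladder}). Table~\ref{tab:ladder} gives the numerical data.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.5cm,y=1.15cm,>=stealth,
 v/.style={circle,fill,inner sep=1.5pt},
 t/.style={circle,draw,inner sep=1pt,font=\small}]
\foreach \i in {0,...,6} {\node[v] (v\i) at (\i,0) {};}
\node at (-0.2,0) {$s$};
\foreach \i/\j/\lab in {0/1/a_1,1/2/a_2,2/3/a_3,3/4/b_3,4/5/b_2,5/6/b_1}
 {\draw[->,dotted,thick] (v\i) -- node[below,font=\small] {$\lab$} (v\j);}
\node[t] (t1) at (3,2.1) {$t_1$};
\node[t] (t2) at (3,1.4) {$t_2$};
\node[t] (t3) at (3,0.7) {$t_3$};
\node[t] (t0) at (1.5,-1.5) {$t_0$};
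\foreach \i/\j in {0/1,1/2,2/3,0/0} {\draw[->] (v\i) -- (t\j);}
\foreach \i/\j in {6/1,5/2,4/3,3/0} {\draw[->,dotted,thick] (v\i) -- (t\j);}
\end{tikzpicture}
\caption{The ladder topology, drawn with three nested shortcuts. The arborescence is dotted and the shortcuts are solid.}
\label{fig:ladder}
\end{figure}

\begin{table}[ht]
\centering
\caption{Data of the ladder instance. Arborescence arcs have zero cost.}
\label{tab:ladder}
\small
\begin{tabular}{@{}lccccc@{}}
\toprule
Terminal $t_j$ & $d_j$ & $\alpha_j$ & Unit cost of shortcut & $u_j$ if $y_j=1$ & $u_j$ if $y_j=0$\\
\midrule
$j=0$ & $D$ & $1/2$ & $0$ & $D/2$ & $-D/2$\\
$j$ odd & $D-1$ & $1/(D-1)$ & $D$ & $D-2$ & $-1$\\
$j\geq2$ even & $D$ & $1-1/D$ & $D-1$ & $1$ & $-(D-1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The alternation inequality}\label{sec:alternation}

For a selection $y$, define the partial sums $C_0=0$ and $C_j=u_1+\cdots+u_j$. A selected odd terminal moves this sequence up by nearly $D$, and an unselected even terminal moves it down by nearly $D$. All other steps have size one.

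\begin{lemma}\label{lem:alternation}
The shares of the ladder instance satisfy
\begin{equation}\label{eq:share-sum}
\sum_{j=1}^n\alpha_j=m+1+\frac1{D(D-1)}.
\end{equation}
In contrast, every selection with $C_j-C_i<2D-3$ for all $0\leq i<j\leq n$ satisfies
\begin{equation}\label{eq:rank}
\sum_{j=1}^ny_j\leq m+1.
\end{equation}
\end{lemma}

\begin{proof}
Among $1,\ldots,n$ there are $m+1$ odd and $m$ even indices. As $m=(D-1)^2$,
\[
\sum_{j=1}^n\alpha_j=\frac{m+1}{D-1}+m-\frac mD
=\Bigl(D-1+\frac1{D-1}\Bigr)+m-\Bigl(D-2+\frac1D\Bigr),
\]
which is \eqref{eq:share-sum}.

Suppose that two odd indices $i<j$ are selected and that all even indices between them are selected too. The indices $i$ and $j$ each contribute $D-2$ to $C_j-C_{i-1}$. Each of the $(j-i)/2$ even indices between them contributes $1$, and each of the $(j-i)/2-1$ odd indices between them contributes at least $-1$. Hence $C_j-C_{i-1}\geq2D-3$, contrary to the assumption.

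An unselected even index therefore lies between any two selected odd indices. If $r$ odd indices are selected, then at least $r-1$ even indices are not, and $\sum_{j=1}^ny_j\leq r+m-(r-1)=m+1$.
\end{proof}

The hypothesis of the lemma involves all pairs of partial sums. The exceptional terminal enforces it with only two arcs for each sum.

\begin{theorem}\label{thm:ladder}
Let $D\geq3$ be an integer. The ladder instance is planar and almost laminar, and it has $2(D-1)^2+2$ terminals with demands in $\{D-1,D\}$. If
\[
\mu+\lambda<\frac52-\frac3D,
\]
then every $(\mu,\lambda)$-admissible unsplittable flow satisfies $c(\fu)\geq c(f)+1$.
\end{theorem}

\begin{proof}
By \eqref{eq:deviation}, the deviations on $b_j$ and $a_j$ are $C_j$ and $C_j+u_0$. The deviation on the arborescence arc entering $t_0$ is $u_0=C_0+u_0$. For an admissible selection, all of $C_0,\ldots,C_n$ therefore lie in
\[
[-\mu D,\lambda D]\cap[-\mu D-u_0,\lambda D-u_0].
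\]
Whichever path $t_0$ uses, $|u_0|=D/2$. The intersection thus has length $(\mu+\lambda)D-D/2<2D-3$, and Lemma~\ref{lem:alternation} applies. Since $K_0=0$ and $K_j=D(D-1)$ for $j\geq1$, Equations~\eqref{eq:cost}, \eqref{eq:share-sum}, and \eqref{eq:rank} give
\[
c(\fu)-c(f)=D(D-1)\sum_{j=1}^n(\alpha_j-y_j)\geq1.\qedhere
\]
\end{proof}

For $\mu=\lambda$, cost preservation requires $\lambda\geq5/4-3/(2D)$. For example, $D=14$ gives an instance with $340$ terminals and integer data that requires $\lambda\geq8/7>9/8$. As in the examples of \citet{GXLL}, the certificate is a cardinality inequality. Unlike on Rybin's topology, however, the bound improves as the ratio of the two demands tends to one.

\section{How much one crossing shortcut can force}\label{sec:upper}

The ladder uses a particular backbone, two demand values, and an evenly split exceptional terminal. We now show that no other choice of these ingredients gives a larger constant.

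\begin{theorem}\label{thm:upper}
Consider an almost laminar network with arbitrary demands, arc costs, and fractional flow $f$. Let $p$ be the share of the exceptional terminal, and put $\lambda=1+p(1-p)$. Then some $(\lambda,\lambda)$-admissible unsplittable flow satisfies $c(\fu)\leq c(f)$.
\end{theorem}

\begin{proof}[Proof sketch]
Normalize $D=1$. We build one selection for each path of the exceptional terminal. When it uses its arborescence path, it raises loads by up to $1-p$, so we round the other terminals with errors in $[-1,p]$. When it uses its shortcut, we round them with errors in $[-(1-p),1]$. Either rounding may lose cost. Averaged with weights $p$ and $1-p$, however, the loss is at most what can be gained beforehand by reoptimizing the fractional flow within deviation $p(1-p)$. Appendix~\ref{app:upper} contains the full proof.
\end{proof}

Since $p(1-p)\leq1/4$, Theorems~\ref{thm:ladder} and~\ref{thm:upper} determine the constant for this class.

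\begin{corollary}\label{cor:exact}
The least $\lambda$ such that every instance on an almost laminar network has a $(\lambda,\lambda)$-admissible unsplittable flow of cost at most $c(f)$ is exactly $5/4$. For planar acyclic networks, the corresponding constant lies between $5/4$ and $2$.
\end{corollary}

The planar upper bound here is that of \citet{TVZ}. Theorem~\ref{thm:upper} also applies when only load increases are restricted. Hence, no counterexample to Goemans' conjecture on an almost laminar network survives an allowance of $5D/4$.

\section{Why interval discrepancy cannot beat the factor two}\label{sec:interval}

To narrow the planar gap from above, one would first try to sharpen the selection theorem behind the bound $2D$. We show that this is impossible.

The selection problem of \citet{TVZ} consists of a partition of $\{1,\ldots,\ell\}$ into classes, each with a demand. Let $d(e)$ be the demand of the class containing $e$, and let $D$ be the largest demand. The partition is \emph{non-interleaving} if there are no $e_1<e_2<e_3<e_4$ with $e_1,e_3$ in one class and $e_2,e_4$ in another. A \emph{fractional selection} is a vector $\phi\in[0,1]^\ell$ that sums to one on each class, and an \emph{integral selection} $\psi$ is a binary vector with the same property. Their \emph{interval discrepancy} is the maximum of
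\[
\Bigl|\sum_{e\in J}d(e)(\psi_e-\phi_e)\Bigr|
\]
over all circular intervals $J$ of $\{1,\ldots,\ell\}$. Theorem~2.11 of \citet{TVZ} states that, for every non-interleaving partition, fractional selection, and linear cost, some integral selection of no greater cost has interval discrepancy at most $2D$.

\begin{theorem}\label{thm:interval}
For every integer $D\geq3$, there is a non-interleaving instance with classes of size two, demands in $\{D-1,D\}$, and binary costs in which every integral selection costing no more than the fractional selection has interval discrepancy at least $2D-3$. In particular, the constant $2$ is best possible.
\end{theorem}

\begin{proof}
Take $n$, $d_j$, and $\alpha_j$ from the ladder instance, and omit $t_0$. Let $\ell=2n$, and for $j=1,\ldots,n$ form the class $\{j,2n+1-j\}$ with demand $d_j$. These pairs are nested, so the partition is non-interleaving. Set $\phi_j=\alpha_j$ and $\phi_{2n+1-j}=1-\alpha_j$. Give cost zero to $1,\ldots,n$ and cost one to the other elements.

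For an integral selection $\psi$, write $y_j=\psi_j$ for $j\leq n$. If $\psi$ costs no more than $\phi$, then $\sum_jy_j\geq\sum_j\alpha_j>m+1$. By Lemma~\ref{lem:alternation}, $C_j-C_i\geq2D-3$ for some $0\leq i<j\leq n$. This difference is the discrepancy of the interval $\{i+1,\ldots,j\}$.
\end{proof}

Without costs, interval discrepancy $D$ is always attainable \citep[Theorem~2.10]{TVZ}, so cost preservation doubles the optimal constant in this problem. The proof uses only upper bounds on the interval sums. Thus, even for one-sided bounds, an improvement for planar networks cannot come from controlling all intervals at once.

\section{When costs are not needed}\label{sec:spiral}

The ladder needs costs, since every planar instance has a $(1,1)$-admissible flow. We now give an ancestor-shortcut network on which the load bounds alone are infeasible.

\subsection{The spiral network}

Fix an integer $D\geq3$, and put $q=D-1$. The backbone is a path made of $2q$ consecutive \emph{blocks}, numbered from the source. Every segment starts in one block and ends in another. List the blocks in the zigzag order
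\begin{equation}\label{eq:zigzag}
(\sigma_1,\sigma_2,\ldots,\sigma_{2q})=(q+1,\;1,\;q+2,\;2,\;\ldots,\;2q,\;q).
\end{equation}
For $h=1,\ldots,2q-1$, a terminal of \emph{type} $h$ will join the blocks $\sigma_h$ and $\sigma_{h+1}$. Its demand is $\delta_h=q+1$ if $h$ is odd and $\delta_h=q$ if $h$ is even. The two blocks are $q$ apart in the first case and $q+1$ apart in the second, so
\begin{equation}\label{eq:area}
\delta_h\,|\sigma_h-\sigma_{h+1}|=qD\quad\text{for every }h.
\end{equation}

The terminals are ordered by nested loops. Let $W_{2q}$ be the empty word. For $h=2q-1,\ldots,1$, define
\begin{equation}\label{eq:word}
W_h=\underbrace{(h\,W_{h+1})\,(h\,W_{h+1})\cdots(h\,W_{h+1})}_{\delta_h\text{ copies}}.
\end{equation}
Let $k=|W_1|+1$, so that $k\leq D^{2D}$. For $i<k$, the type of terminal $t_i$ is the $i$th letter of $W_1$, and its share is $\alpha_i=1/d_i$. The last terminal $t_k$ has type $1$, and its share $\alpha_k$ will be chosen below.

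Block $j$ consists of the $k+1$ arcs $e_{j,0},e_{j,1},\ldots,e_{j,k}$, in this order. If $t_i$ has type $h$ and $j<j'$ are the two blocks $\sigma_h,\sigma_{h+1}$, then
\begin{equation}\label{eq:spiral-segment}
I_i=\text{the subpath with first arc }e_{j,i}\text{ and last arc }e_{j',i-1}.
\end{equation}
For a selection $y$, let $\Delta_j(\tau)$ denote the deviation on $e_{j,\tau}$, and put
\[
N(y)=\sum_{i=1}^k(y_i-\alpha_i).
\]

\subsection{Conditions for infeasibility}

The construction has two properties. First, the total deviation over one arc from each block, taken at a common position $\tau$, depends only on the number of selected terminals.

\begin{lemma}\label{lem:identity}
For every selection $y$ and every $\tau\in\{0,\ldots,k\}$,
\[
\sum_{j=1}^{2q}\Delta_j(\tau)=qD\cdot N(y).
\]
\end{lemma}

\begin{proof}
Let $t_i$ join the blocks $j<j'$. By \eqref{eq:spiral-segment},
\begin{equation}\label{eq:membership}
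\{g:e_{g,\tau}\in I_i\}=
\begin{cases}
\{j+1,\ldots,j'\},&\tau<i,\\
\{j,\ldots,j'-1\},&\tau\geq i.
\end{cases}
\end{equation}
Both sets have $j'-j$ elements. By \eqref{eq:deviation} and \eqref{eq:area}, terminal $t_i$ contributes $(j'-j)u_i=qD(y_i-\alpha_i)$ to the sum.
\end{proof}

Second, the nested loops produce a position at which all blocks but one are nearly $D$ below their upper bounds, and a position at which they are nearly $D$ above their lower bounds.

\begin{lemma}\label{lem:sweep}
For every $(\mu,\lambda)$-admissible selection, there are $\tau^+,\tau^-\in\{0,\ldots,k\}$ such that
\[
\sum_{j=1}^{2q}\Delta_j(\tau^+)<2q\lambda D-2q(q-1)
\quad\text{and}\quad
\sum_{j=1}^{2q}\Delta_j(\tau^-)>-2q\mu D+2q(q-1).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sweep}.
\end{proof}

By Lemma~\ref{lem:identity}, these are two bounds on the same number.

\begin{theorem}\label{thm:spiral}
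Let $D\geq3$ be an integer, and let $\mu,\lambda\geq0$ satisfy
\[
\mu+\lambda\leq\frac52-\frac4D.
\]
There is an ancestor-shortcut network with demands in $\{D-1,D\}$ and a fractional flow relative to which no unsplittable flow is $(\mu,\lambda)$-admissible. Its backbone is a path, and the network embeds in the torus.
\end{theorem}

\begin{proof}
Put $U=2\lambda-2+4/D$. In the spiral network, choose $\alpha_k\in[0,1)$ so that $U+\sum_i\alpha_i$ is an integer. Then $N(y)-U$ is an integer for every selection $y$.

Suppose that $y$ is admissible. Divide the bounds of Lemma~\ref{lem:sweep} by $qD$, and use Lemma~\ref{lem:identity} together with $2(q-1)/D=2-4/D$. This gives
\[
-2\mu+2-\frac4D<N(y)<U.
\]
By the assumption on $\mu+\lambda$, the left-hand side is at least $U-1$. The integer $N(y)-U$ thus lies strictly between $-1$ and $0$, a contradiction. The embedding is described in Appendix~\ref{app:torus}.
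\end{proof}

Taking $\mu=\lambda=5/4-2/D$ and letting $D$ grow, we see that the cost-free conjecture fails for every allowance below $5/4$. This already happens on the torus, whereas allowance $1$ suffices in the plane. Taking $\lambda=1$ shows that a rounding that keeps the Dinitz--Garg--Goemans upper bound may have to lower some load by nearly $3D/2$.

\section{Conclusion}\label{sec:conclusion}

Ancestor shortcuts were introduced to explain one small counterexample. We have shown that they also give stronger quantitative bounds. One crossing shortcut forces a two-sided allowance of $5/4$ for cost-preserving rounding, and it cannot force more. Many crossing shortcuts force the same allowance without any costs. In both cases, the two demand values can have a ratio arbitrarily close to one, although allowance $1$ suffices for equal demands.

The two flow constructions use the lower load bounds in an essential way, so we claim no new lower bound for Goemans' one-sided constant. On almost laminar networks, that constant lies between $9/8$ and $5/4$. We also do not know whether $5/4$ suffices for all planar networks with costs, or for all ancestor-shortcut networks without costs. For the planar question, Theorem~\ref{thm:interval} shows that any bound below $2$ needs more than a better interval-discrepancy theorem.

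\appendix

\section{Proofs in Section~\ref{sec:upper}}\label{app:upper}

Normalize $D=1$. Let $t_0$ be the exceptional terminal, and let $t_1,\ldots,t_n$ be the others. For $v\in\R^n$, define
\[
(Mv)_a=\sum_{j\geq1:\,a\in I_j}d_jv_j\quad\text{for each backbone arc }a,
\qquad
\pi(v)=\sum_{j=1}^nK_jv_j.
\]
For an interval $J\subset\R$, we write $Mv\in J$ if every coordinate of $Mv$ lies in $J$. For $\beta\in[0,1]^n$, let
\[
F(\beta)=\{\gamma\in[0,1]^n:\gamma_j=\beta_j\text{ whenever }\beta_j\in\{0,1\}\}.
\]
Note that $\gamma\in F(\beta)$ implies $F(\gamma)\subseteq F(\beta)$.

\subsection{Two rounding lemmas}

The first lemma is the standard greedy rounding of partial sums, as used by \citet{SSW} and \citet{TVZ}.

\begin{lemma}\label{lem:greedy}
For every $\beta\in[0,1]^n$, there are binary vectors $y,y'\in F(\beta)$ with $M(y-\beta)\in[-1,0]$ and $M(y'-\beta)\in[0,1]$.
\end{lemma}

\begin{proof}
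Round the coordinates in order of nonincreasing $|I_j|$, and keep the accumulated deviation on every backbone arc in $[-1,0]$. When $j$ is reached, each earlier segment either contains $I_j$ or is disjoint from it. All arcs of $I_j$ therefore have the same accumulated deviation $e\in[-1,0]$.

If $\beta_j$ is binary, set $y_j=\beta_j$. Otherwise, set $y_j=1$ if $e+d_j(1-\beta_j)\leq0$, and set $y_j=0$ if not. In the last case, $0\geq e-d_j\beta_j>-d_j\geq-1$. The invariant is thus preserved in every case. To obtain $y'$, round $\mathbf 1-\beta$ in the same way and take the complement.
\end{proof}

The second lemma is a form of the optimize-then-round argument of \citet{LS} and \citet{STVZ}. We will apply it at two levels, with a different inner interval for each path of $t_0$.

For $\beta\in[0,1]^n$ and a compact interval $J$ containing $0$, let $\operatorname{opt}(\beta,J)$ be a maximizer of $\pi$ over the polytope
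\[
Q(\beta,J)=\{\gamma\in F(\beta):M(\gamma-\beta)\in J\}.
\]
This polytope contains $\beta$, so a maximizer exists.

\begin{lemma}\label{lem:opt}
Let $\beta^*=\operatorname{opt}(\beta,J)$. Suppose that $Mv\in J$ and that $v_j=0$ whenever $\beta_j^*\in\{0,1\}$. Then $\pi(v)\leq\pi(\beta^*-\beta)$.
\end{lemma}

\begin{proof}
Put $\gamma=\beta^*+\varepsilon(\beta-\beta^*+v)$ for a small $\varepsilon\in(0,1)$. If $\beta_j^*$ is binary, then $\gamma_j$ is a convex combination of $\beta^*_j$ and $\beta_j$. In particular, if $\beta_j$ is binary, then $\gamma_j=\beta_j^*=\beta_j$. The remaining coordinates stay in $(0,1)$ when $\varepsilon$ is small. Hence $\gamma\in F(\beta)$. Moreover,
\[
M(\gamma-\beta)=(1-\varepsilon)M(\beta^*-\beta)+\varepsilon Mv\in J.
\]
Thus $\gamma\in Q(\beta,J)$, and $\pi(\gamma)\leq\pi(\beta^*)$ is the claimed inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

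Write $\alpha=(\alpha_1,\ldots,\alpha_n)$, $p=\alpha_0$, and $\kappa=p(1-p)$. Define
\[
\beta=\operatorname{opt}(\alpha,[-\kappa,\kappa]),\qquad
\beta^1=\operatorname{opt}(\beta,[0,p]),\qquad
\beta^0=\operatorname{opt}(\beta,[-(1-p),0]).
\]
By Lemma~\ref{lem:greedy}, there are binary vectors $y^1\in F(\beta^1)$ and $y^0\in F(\beta^0)$ such that $v^1=\beta^1-y^1$ and $v^0=\beta^0-y^0$ satisfy
\begin{equation}\label{eq:v}
Mv^1\in[0,1],\qquad Mv^0\in[-1,0].
\end{equation}
Let $f^1$ be the unsplittable flow in which $t_0$ uses $z_0$ and the other terminals follow $y^1$. Let $f^0$ be the one in which $t_0$ uses $r_0$ and the other terminals follow $y^0$.

\paragraph{Admissibility.}
On an arc entering a terminal, the absolute deviation is at most $1$. For the backbone, write $y^1-\alpha=(\beta-\alpha)+(\beta^1-\beta)-v^1$, and likewise for $y^0$. This gives
\[
M(y^1-\alpha)\in[-1-\kappa,\;p+\kappa],\qquad
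M(y^0-\alpha)\in[-(1-p)-\kappa,\;1+\kappa].
\]
On each backbone arc, $t_0$ contributes a deviation in $[0,1-p]$ under $f^1$ and in $[-p,0]$ under $f^0$. Both flows are therefore $(1+\kappa,1+\kappa)$-admissible.

\paragraph{Cost.}
The vector $v^1$ vanishes on the binary coordinates of $\beta^1$, and $M(pv^1)\in[0,p]$. Lemma~\ref{lem:opt} gives $\pi(\beta^1-\beta)\geq p\,\pi(v^1)$. Applied to $(1-p)v^0$, the lemma similarly gives $\pi(\beta^0-\beta)\geq(1-p)\,\pi(v^0)$. Hence
\begin{equation}\label{eq:inner}
\pi(y^1-\beta)\geq-(1-p)\,\pi(v^1),\qquad
\pi(y^0-\beta)\geq-p\,\pi(v^0).
\end{equation}
Both $v^1$ and $v^0$ vanish on the binary coordinates of $\beta$, and \eqref{eq:v} implies $M(\kappa(v^1+v^0))\in[-\kappa,\kappa]$. A third application of Lemma~\ref{lem:opt} yields
\begin{equation}\label{eq:outer}
\pi(\beta-\alpha)\geq\kappa\,\pi(v^1+v^0).
\end{equation}
Combining \eqref{eq:inner} and \eqref{eq:outer}, we obtain
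\[
p\,\pi(y^1-\alpha)+(1-p)\,\pi(y^0-\alpha)
\geq\pi(\beta-\alpha)-\kappa\,\pi(v^1+v^0)\geq0.
\]
With the same weights, the term of $t_0$ in \eqref{eq:cost} averages to zero. Therefore $p\,c(f^1)+(1-p)\,c(f^0)\leq c(f)$, and one of the two flows costs at most $c(f)$.\qed

\section{Proofs in Section~\ref{sec:spiral}}

\subsection{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}

We first record how the deviations change from position $i-1$ to position $i$, where $1\leq i<k$. By \eqref{eq:membership}, only the contribution of $t_i$ changes. If $t_i$ has type $h$ and joins the blocks $j<j'$, then
\begin{equation}\label{eq:step}
\Delta_j(i)-\Delta_j(i-1)=u_i,\qquad
\Delta_{j'}(i)-\Delta_{j'}(i-1)=-u_i,
\end{equation}
and the deviations in all other blocks are unchanged. Here $u_i=\delta_hy_i-1$ is an integer congruent to $-1$ modulo $\delta_h$, whichever path $t_i$ uses.

Fix an admissible selection. We show by induction on $h=1,\ldots,2q$ that there is a position $\tau_h\in\{0,\ldots,k-1\}$ with two properties:
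\begin{enumerate}
\item[(i)] The letters of $W_1$ at positions $\tau_h+1,\ldots,\tau_h+|W_h|$ form a copy of $W_h$.
\item[(ii)] $\Delta_{\sigma_g}(\tau_h)\leq\lambda D-(\delta_g-1)$ for every $g<h$.
\end{enumerate}
For $h=1$, take $\tau_1=0$.

Suppose that $\tau_h$ has been found and that $h<2q$. The copy of $W_h$ in (i) contains only letters that are at least $h$, and a letter $g$ changes only the blocks $\sigma_g$ and $\sigma_{g+1}$. Throughout this copy, the deviations in the blocks $\sigma_1,\ldots,\sigma_{h-1}$ therefore keep their values from position $\tau_h$. The deviation in block $\sigma_h$ changes only at the $\delta_h$ positions $i_1<\cdots<i_{\delta_h}$ that carry the letter $h$.

The sign with which block $\sigma_h$ appears in \eqref{eq:step} depends only on $h$. Hence there is a fixed $\epsilon\in\{-1,1\}$ such that, for $r=1,\ldots,\delta_h$, the difference
\[
\Delta_{\sigma_h}(i_r)-\Delta_{\sigma_h}(\tau_h)
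\]
is an integer congruent to $\epsilon r$ modulo $\delta_h$. The $\delta_h$ values $\Delta_{\sigma_h}(i_r)$ are thus distinct and differ from one another by integers. Each is at most $\lambda D$, so the smallest is at most $\lambda D-(\delta_h-1)$. Let $\tau_{h+1}$ be the position $i_r$ at which it is attained. Then (ii) holds for $h+1$. By \eqref{eq:word}, this position is followed by a copy of $W_{h+1}$, so (i) holds as well.

Take $\tau^+=\tau_{2q}$. Property (ii), together with $\Delta_{\sigma_{2q}}(\tau^+)\leq\lambda D$, gives
\[
\sum_{j=1}^{2q}\Delta_j(\tau^+)\leq2q\lambda D-\sum_{h=1}^{2q-1}(\delta_h-1).
\]
There are $q$ odd types and $q-1$ even types, so
\[
\sum_{h=1}^{2q-1}(\delta_h-1)=q^2+(q-1)^2=2q(q-1)+1.
\]
This proves the first inequality. For the second, repeat the induction and choose the largest of the $\delta_h$ values at each step. All of them are at least $-\mu D$, so the largest is at least $-\mu D+(\delta_h-1)$. Summing at the final position $\tau^-$ gives the claim.\qed

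\subsection{The embedding in Theorem~\ref{thm:spiral}}\label{app:torus}

On the cylinder $[0,k+1]\times S^1$, draw $2q$ disjoint lines parallel to the axis, numbered $1,\ldots,2q$ in cyclic order. Place block $\sigma_h$ on line $h$, with the arc $e_{\sigma_h,\tau}$ lying over $[\tau,\tau+1]$. By \eqref{eq:spiral-segment}, the two neighbors of a terminal $t_i$ of type $h$ lie over the point $i$, on the adjacent lines $h$ and $h+1$. We draw $t_i$ and its two arcs between them, without crossings.

It remains to join the end of block $j$ to the start of block $j+1$ for each $j<2q$. By \eqref{eq:zigzag}, the ends of the lines
\[
1,\,2,\,\ldots,\,2q-2,\,2q
\]
must be joined, respectively, to the starts of the lines
\[
3,\,4,\,\ldots,\,2q,\,1.
\]
This correspondence preserves cyclic order. It can therefore be drawn by disjoint curves in an annulus that closes the cylinder into a torus. Contracting these curves gives an embedding of the spiral network.\qed

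\end{document}
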